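# Exact Clustering in Personalized Federated Learning via an Optimal Convex Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex clustering approaches to personalized federated learning seek one convex program whose solution gives identical models to similar users and is more accurate than local training. We determine how well this can be done. Consider $N$ users with $d$-dimensional models and noise level $\sigma$, grouped into unknown clusters of at least $N/K$ users, where $K\le\sqrt N$. In Gaussian mean estimation, the best squared error per user among convex penalties that recover the clusters exactly is of order $\sigma^2(K^2\log N+Kd/N)$. The lower bound holds for every data-independent convex penalty, however far apart the clusters are. It is attained by an explicit penalty that adds a trace norm and a Gaussian transport term to the sum of norms. The sum of norms alone has squared error at least of order $\sigma^2K^2d$, compared with $\sigma^2d$ for local training. For general smooth convex losses and sufficiently many users, the new penalty recovers the clusters from a number of samples per user that does not depend on $d$.

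## I. Introduction

In federated learning (FL), users train models through a server while their data stay local [2]. A single shared model suits heterogeneous users poorly, and models trained in isolation overfit small datasets. When the users fall into a few groups with similar data, one would like to find the groups and give each its own model.

Armacki, Bajovic, Jakovetic and Kar [1] proposed to do this with one convex program. Let $f_i$ be the cost of user $i$, and let $X\in\mathbb R^{N\times d}$ have the models $x_i$ as its rows. Up to normalization, their formulation is

$$\min_{X}\ \sum_{i=1}^N f_i(x_i)+R(X),\tag{1}$$

with $R=\lambda\Omega$ and $\Omega(X)=\sum_{i<j}\|x_i-x_j\|$. The aim is a solution with three properties: it reveals the clusters, it fits each cluster's distribution, and it generalizes better than local training. They give conditions on $\lambda$ under which the solution is clustered, and study its accuracy numerically.

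We ask for which convex penalties $R$ these properties are compatible, and at what cost. The answer involves the functional

$$T(X)=N\max\ \mathbb E\langle G,x_I\rangle,\tag{2}$$

where the maximum is over all couplings of $G\sim\mathcal N(0,I_d)$ with an index $I$ that is uniform on $[N]$. We propose the penalty

$$R(X)=\lambda\,\Omega(X)+\beta\,T(X)+\mu\,\|X\|_*.\tag{3}$$

For Gaussian mean estimation with clusters of at least $N/K$ users and $K\le\sqrt N$, the errors compare as follows.

| Method | Order of squared error per user |
|---|---|
| Local training | $\sigma^2d$ |
| Oracle that knows the clusters | $\sigma^2Kd/N$ |
| Sum of norms, tuned to recover the clusters | at least $\sigma^2K^2(d+\log N)$ |
| Any convex penalty that recovers the clusters | at least $\sigma^2(K^2\log N+Kd/N)$ |
| Penalty (3) | $\sigma^2(K^2\log N+Kd/N)$ |

Thus, as $N$ grows, a convex penalty can both cluster exactly and beat local training by an unbounded factor if and only if $d/(K^2\log N)\to\infty$. The sum of norms alone never does so.

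To fuse a cluster, the subdifferential of $R$ must absorb each user's gradient noise. When the sum of norms absorbs all $d$ coordinates, every other cluster pulls on the fused model with the same large force. Penalty (3) divides the work. The trace norm absorbs the noise outside $K$ directions, the transport term absorbs all but effectively $O(\log K)$ of those, and the sum of norms handles the remainder.

Our contributions are as follows. First, we give a deterministic recovery condition for (3) with general convex costs, and derive the upper bound in the table.

Second, we extend the guarantee to general smooth convex losses. With sufficiently many users, order $K^2\log N$ samples per user suffice in any dimension. No initialization is needed.

Third, we prove the matching lower bound for all convex penalties. We also show that a penalty able to find $K$ clusters pays the term $K^2\log N$ even on some instances with only two.

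Existing guarantees for convex clustering [1], [3]–[5] compare the separation with the spread of the clusters, which is of order $\sigma\sqrt d$. The same is true of [6], which adds a trace norm on each matrix-valued centroid rather than across users. Other clustered FL methods need accurate local models [7], a good initialization [8], or a nonconvex program [9]. For mixed linear regression, multistage algorithms work with few samples per user [10], [11]. For Gaussian mixtures, spectral projection [12] and semidefinite relaxation of $K$-means [13] also avoid the separation $\sigma\sqrt d$. These algorithms are specific to their models and are not of the form (1). Lower bounds for general convex penalties in regression appear in [14], [15]. They concern estimation error without the requirement of exact clustering.

Several of our ingredients are known. Spectral penalties are standard in multi-task learning [16], [17]. Functional (2) is the maximal correlation of [18], [19]. We use primal-dual certificates as in [1], [3], [20], and a leave-one-out argument in the style of [21]. The first step of our lower bound is related to the large signal bias of [14].

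**Paper organization.** Section II sets up the problem. Sections III and IV contain the upper and lower bounds. Section V gives a federated algorithm, and Section VI concludes. The appendices treat general losses and the special case of the sum of norms.

**Notation.** We write $[N]=\{1,\dots,N\}$. The Euclidean, Frobenius, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$. The symbol $\lesssim$ hides a universal constant. A random vector $z$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\langle v,z\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

## II. Problem formulation

Fix an integer $2\le K\le N$ and put $n=N/K$. A partition $C_1,\dots,C_M$ of $[N]$ is *admissible* if $n_k:=|C_k|\ge n$ for all $k$. The partition and the number $M\le K$ are unknown. A matrix $X$ *recovers* the partition if $x_i=x_j$ holds exactly when $i$ and $j$ share a cluster.

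Cluster $k$ has a target model $\theta_k$. Let $\Delta=\min_{k\ne l}\|\theta_k-\theta_l\|$, and let $\Theta$ have row $\theta_k$ at each $i\in C_k$. The following assumption holds throughout.

**Assumption 1.** The partition is admissible, and each $f_i:\mathbb R^d\to\mathbb R$ is nonnegative, convex and differentiable.

We consider two statistical models. In both, $\sigma$ is the noise level of a whole local dataset, so it scales as $m^{-1/2}$ when each user has $m$ independent samples.

**Assumption 2 (Gaussian means).** We have $f_i(x)=\frac12\|x-y_i\|^2$ and $y_i=\theta_k+\sigma\xi_i$ for $i\in C_k$, with independent $\xi_i\sim\mathcal N(0,I_d)$. In matrix form, $Y=\Theta+\sigma\Xi$.

**Assumption 3 (general losses).** The $f_i$ are independent random functions with $L$-Lipschitz gradients. For $i\in C_k$, we have $\mathbb Ef_i=F_k$ and $\mathbb E\nabla f_i=\nabla F_k$. The function $F_k$ is minimized at $\theta_k$ and is $\alpha$-strongly convex on the ball of radius $r$ around $\theta_k$. For each fixed $w$ in this ball, $\nabla f_i(w)-\nabla F_k(w)$ is $\sigma$-sub-Gaussian.

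The individual costs need not be strongly convex, so users may have far fewer than $d$ samples.

Under either model we choose, for a sufficiently large universal constant $c_1$,

$$\lambda=\frac{c_1\sigma\sqrt{\log N}}{n},\qquad \beta=c_1\sigma\sqrt{K+\log N},\qquad \mu=c_1\sigma\sqrt{N+d}.\tag{4}$$

These weights use the noise level and a lower bound on the cluster sizes. They do not use $M$ or $\Delta$.

We will use the following consequence of [23]. If $z$ is $\sigma$-sub-Gaussian and $\|A\|_{\rm op}\le1$, then

$$\mathbb P\big(\|Az\|>\sigma(\|A\|_F+\sqrt{2t})\big)\le e^{-t}.\tag{5}$$

## III. Theoretical guarantees for exact cluster recovery

In this section $R$ is given by (3), with positive weights. Let $g_k=n_k^{-1}\sum_{i\in C_k}f_i$, and let $X(w)$ have row $w_k$ at each $i\in C_k$. As in [1], consider the auxiliary problem

$$\min_{w_1,\dots,w_M}\ \sum_k n_kg_k(w_k)+R(X(w)).\tag{6}$$

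Problems (1) and (6) have solutions, because the trace norm is coercive and the other terms are nonnegative. The subdifferentials of the three penalties are as follows.

- $\partial\Omega(X)$ consists of the matrices with rows $\sum_{j\ne i}r_{ij}$, where $r_{ij}=-r_{ji}$, $\|r_{ij}\|\le1$ and $\langle r_{ij},x_i-x_j\rangle=\|x_i-x_j\|$.
- $\partial\|X\|_*$ consists of the matrices $S$ with $\|S\|_{\rm op}\le1$ and $\langle S,X\rangle=\|X\|_*$.
- $T$ is the support function of the compact convex set of matrices with rows $\mathbb E[G\mid I=i]$. Hence $\partial T(X)$ consists of those matrices that arise from optimal couplings.

Suppose the $w_k$ are distinct, and put $p_k=n_k/N$. There are numbers $v_k$ such that the polyhedra

$$A_k=\{g:\ \langle g,w_k\rangle-v_k\ge\langle g,w_l\rangle-v_l\ \text{ for all }l\}\tag{7}$$

satisfy $\gamma(A_k)=p_k$. Indeed, these equalities are the first-order conditions for minimizing $\sum_kp_kv_k+\mathbb E\max_k(\langle G,w_k\rangle-v_k)$, which is coercive modulo common shifts of the $v_k$ (cf. [24]). That expression bounds $\mathbb E\langle G,x_I\rangle$ for every coupling. Equality holds exactly when $G\in A_k$ almost surely on $\{I\in C_k\}$, for each $k$. This characterizes the optimal couplings at $X(w)$.

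Now let $w$ be any solution of (6). There are subgradients of $\Omega$, $T$ and $\|\cdot\|_*$ at $X(w)$ whose row averages over $C_k$, denoted $u_k$, $b_k$ and $s_k$, satisfy

$$\nabla g_k(w_k)+\lambda u_k+\beta b_k+\mu s_k=0.\tag{8}$$

Averaging rows within clusters is an orthogonal projection that fixes $X(w)$. Therefore the matrix $S$ with rows $s_k$ on $C_k$ also belongs to $\partial\|X(w)\|_*$. In particular, $\|s_k\|\le n^{-1/2}$.

Clearly $\|u_k\|\le N$. Since $b_k=\mathbb E[G\mid I\in C_k]$ and $p_k\ge1/K$, Jensen's inequality gives $e^{\|b_k\|^2}\le K\,\mathbb Ee^{\langle b_k,G\rangle}$, so $\|b_k\|^2\le2\log K$. Thus every solution of (6) satisfies

$$\|\nabla g_k(w_k)\|\le B:=\lambda N+\beta\sqrt{2\log K}+\mu/\sqrt n.\tag{9}$$

With the weights (4), $B\lesssim\sigma(K\sqrt{\log N}+\sqrt{d/n})$.

If the $w_k$ are distinct, then

$$u_k=\sum_{l\ne k}n_l\frac{w_k-w_l}{\|w_k-w_l\|},\qquad b_k=\mathbb E[G\mid G\in A_k],$$

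and (8) determines $S$. In this case define

$$P=S^\top S,\qquad \Sigma_k=\operatorname{Cov}(G\mid G\in A_k),\qquad h_i=\nabla f_i(w_k)-\nabla g_k(w_k)\quad(i\in C_k).$$

Let $H$ have rows $h_i$. Note that $0\preceq P\preceq I$ and $\operatorname{rank}P\le K$.

**Theorem 1.** *Let $w$ be a solution of (6) with distinct $w_k$. Suppose that, for all $k$ and $i\in C_k$,*

$$\|H\|_{\rm op}\le\mu,\qquad \|Ph_i\|\le\frac\beta8,\qquad \|(I-\Sigma_k)Ph_i\|<\frac{\lambda n}2.\tag{10}$$

*Then $X(w)$ solves (1). Moreover, every solution of (1) equals $X(\tilde w)$ for some solution $\tilde w$ of (6).*

**Remark 1.** The condition in [1] requires $\lambda n_k$ to dominate the full vectors $h_i-h_j$. In (10), it needs to dominate only their images under $(I-\Sigma_k)P$. The next lemma shows that this matrix has small Frobenius norm. Part (a) is a Gaussian form of the level-two inequalities going back to [22].

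**Lemma 1.** *Let $A$ be convex with $\gamma(A)\ge1/K$, and let $\Sigma=\operatorname{Cov}(G\mid G\in A)$.*

*(a) We have $0\preceq\Sigma\preceq I$ and $\|I-\Sigma\|_F^2\le4\log K$.*

*(b) For every $a\in\mathbb R^d$, there is a function $\psi$ on $A$ with $|\psi|\le4\|a\|$,*

$$\mathbb E[\psi(G)\mid G\in A]=0,\qquad \mathbb E[\psi(G)G\mid G\in A]=\Sigma a.$$

*Proof.* Let $\nu$ be $\gamma$ conditioned on $A$. The Brascamp–Lieb inequality [25] states that a probability measure with a log-concave density relative to $\gamma$ has covariance at most $I$. Hence the eigenvalues $\tau_j$ of $\Sigma$ lie in $(0,1]$. Gaussians maximize entropy for a given covariance, so

$$\log K\ge{\rm KL}(\nu\,\|\,\gamma)\ge\frac12\sum_j(\tau_j-1-\log\tau_j)\ge\frac14\sum_j(1-\tau_j)^2.$$

This proves (a).

For (b), consider the compact convex set

$$\mathcal Z=\{\mathbb E_\nu[\psi(G)G]:\ |\psi|\le1,\ \mathbb E_\nu\psi=0\}.$$

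Fix $v\ne0$. Under $\nu$, the variable $\langle G,v\rangle$ is log-concave with standard deviation $s=(v^\top\Sigma v)^{1/2}$. Its density is therefore at most $1/s$ [26, Lemma 5.5]. Let $q$ be its median, and choose $\psi=\operatorname{sign}(\langle G,v\rangle-q)$. Then

$$\max_{z\in\mathcal Z}\langle z,v\rangle\ge\mathbb E_\nu|\langle G,v\rangle-q|\ge\int_0^{s/2}\Big(1-\frac{2t}s\Big)dt=\frac s4.$$

Since $\Sigma\preceq I$, we also have $\langle\Sigma a,v\rangle\le\|a\|s$. By separation, $\Sigma a\in4\|a\|\mathcal Z$. ∎

*Proof of Theorem 1.* For $i\in C_k$, write

$$h_i=(I-P)h_i+\Sigma_kPh_i+e_i,\qquad e_i=(I-\Sigma_k)Ph_i.$$

Each of the three parts sums to zero over $C_k$. We absorb each part into one penalty.

*Trace norm.* Put $\tilde S=S-H(I-P)/\mu$. Since $S^\top H=0$,

$$\tilde S^\top\tilde S=P+\mu^{-2}(I-P)H^\top H(I-P)\preceq P+(I-P)^2\preceq I.$$

Since $X(w)^\top H=0$, we also have $\langle\tilde S,X(w)\rangle=\langle S,X(w)\rangle$. Hence $\tilde S\in\partial\|X(w)\|_*$.

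*Transport term.* Put $a_i=-Ph_i/\beta$, so that $\|a_i\|\le1/8$. Apply Lemma 1(b) to $A_k$ and each $a_i$, and subtract from each resulting function the average of these functions over $C_k$. Since $\sum_{i\in C_k}a_i=0$, we obtain functions $\psi_i$ with

$$|\psi_i|\le1,\qquad\sum_{i\in C_k}\psi_i=0,\qquad\mathbb E[\psi_i\mid G\in A_k]=0,\qquad\mathbb E[\psi_iG\mid G\in A_k]=\Sigma_ka_i.$$

Given $G\in A_k$, choose $I=i\in C_k$ with probability $(1+\psi_i(G))/n_k$. Then $I$ is uniform on $[N]$ and the coupling is optimal. Thus $\partial T(X(w))$ contains the matrix with rows $b_k-\Sigma_kPh_i/\beta$.

*Sum of norms.* For $i,j\in C_k$, put $r_{ij}=(e_j-e_i)/(\lambda n_k)$. By (10), $\|r_{ij}\|<1$. Between clusters, use the prescribed unit vectors. The resulting element of $\partial\Omega(X(w))$ has rows $u_k-e_i/\lambda$.

Adding these three weighted subgradients to the cost gradients gives, in row $i$,

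$$\nabla f_i(w_k)+\lambda u_k+\beta b_k+\mu s_k-h_i=0,$$

by (8). Hence $X(w)$ solves (1).

At any other solution $\tilde X$, all the subgradient inequalities must be equalities. In particular, $\|\tilde x_i-\tilde x_j\|=\langle r_{ij},\tilde x_i-\tilde x_j\rangle$. Within a cluster $\|r_{ij}\|<1$, which forces $\tilde x_i=\tilde x_j$. So $\tilde X=X(\tilde w)$, and $\tilde w$ solves (6). ∎

We now apply Theorem 1 to the two statistical models. Below, $c_2$ and $c_3$ are sufficiently large universal constants, chosen in that order after $c_1$.

**Theorem 2.** *Let Assumption 2 hold, use the weights (4), and put*

$$\varepsilon=c_2\sigma\big(K\sqrt{\log N}+\sqrt{Kd/N}\big).$$

*If $\Delta>2\varepsilon$, then, with probability at least $1-1/N$, the solution $\hat X$ of (1) recovers the partition and satisfies $\|\hat x_i-\theta_k\|\le\varepsilon$ for all $k$ and $i\in C_k$.*

**Remark 2.** Nothing is assumed about the targets beyond their separation. They may be linearly dependent, and their mutual distances may have very different scales.

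*Proof.* Let $\bar y_k$ be the mean of the data in $C_k$, so that $\nabla g_k(w)=w-\bar y_k$. The solution $w$ of (6) is unique and depends on the data only through these means.

Put $t=\log(4N^2)$. By (5), except with probability $Ke^{-t}$,

$$\|\bar y_k-\theta_k\|\le\sigma(\sqrt d+\sqrt{2t})/\sqrt n\quad\text{for all }k.$$

Together with (9), this gives $\|w_k-\theta_k\|\le\varepsilon$. In particular, the $w_k$ are distinct.

Condition on means for which this holds. Then $P$ and the $\Sigma_k$ are fixed. The vectors $h_i=\bar y_k-y_i$ are independent of the means and are $\sigma$-sub-Gaussian. By (5) and Lemma 1(a), except with probability $2Ne^{-t}$, every user satisfies

$$\|Ph_i\|\le\sigma(\sqrt K+\sqrt{2t}),\qquad\|(I-\Sigma_k)Ph_i\|\le\sigma(2\sqrt{\log K}+\sqrt{2t}).$$

Finally, $\|H\|_{\rm op}\le\sigma\|\Xi\|_{\rm op}\le\sigma(\sqrt N+\sqrt d+\sqrt{2t})$, except with probability $e^{-t}$ [27, Sec. 7.3].

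Thus (10) holds when $c_1$ is large enough, and Theorem 1 applies. The total failure probability is at most $4Ne^{-t}=1/N$. ∎

**Theorem 3.** *Let Assumption 3 hold, use the weights (4), and put $\varepsilon=c_2\sigma K\sqrt{\log N}/\alpha$. Suppose that $\varepsilon\le\min\{r,\Delta/3\}$ and*

$$n\ge c_3\,(L/\alpha+K^3)(d+\log N)\log N.\tag{11}$$

*Then, with probability at least $1-1/N$, every solution $\hat X$ of (1) recovers the partition and satisfies $\|\hat x_i-\theta_k\|\le\varepsilon$ for all $k$ and $i\in C_k$.*

**Remark 3.** If $\sigma=\sigma_0/\sqrt m$, the condition on $\varepsilon$ asks for

$$m\gtrsim\frac{\sigma_0^2K^2\log N}{\alpha^2\min\{r,\Delta\}^2}$$

samples per user. The dimension and the smoothness constant enter only through the number of users in (11). For example, consider logistic regression with covariates uniform on $\{\pm1\}^d$, and targets of bounded norm and constant separation. Then $\sigma_0$, $\alpha$ and $r$ are constants, and $L\le d/4$. Order $K^2\log N$ samples per user suffice, even when this is far below $d$.

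The proof of Theorem 3 is in Appendix A.

## IV. Lower bounds for convex penalties

In this section Assumption 2 holds, and $R$ is an arbitrary proper closed convex function. It may depend on $N$, $K$, $d$ and $\sigma$, but not on the data. It need not treat the users symmetrically.

Call $R$ *$\varepsilon$-accurate* if there is a finite $\Delta_0$ with the following property. For every admissible partition and all targets with $\Delta\ge\Delta_0$, with probability at least $2/3$, the solution $\hat X$ of (1) recovers the partition and satisfies $\|\hat X-\Theta\|_F^2\le N\varepsilon^2$.

**Theorem 4.** *Let $N=Kn$ for an integer $n\ge2$, and let $R$ be $\varepsilon$-accurate. Then:*

*(a) $\varepsilon^2\ge\sigma^2d/(2n)$;*

*(b) $\varepsilon\ge\sigma K\sqrt{\log n}/768$, provided $n\ge n_0$, where $n_0$ is a universal constant.*

*Part (b) remains true if the error bound is required only for partitions with two clusters.*

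**Corollary 1.** *Let $2\le K\le\sqrt N$, with $K$ dividing $N$. The infimum of $\varepsilon^2$ over all $\varepsilon$-accurate convex penalties is, up to universal constants,*

$$\sigma^2\big(K^2\log N+Kd/N\big).$$

*Penalty (3) with the weights (4) attains this order.*

The corollary follows from Theorems 2 and 4, since $\log n\ge\frac12\log N$. When $n<n_0$, both $K$ and $N$ are bounded and part (a) suffices.

**Remark 4.** The last assertion of Theorem 4 shows that the first term cannot adapt to the true number of clusters. It is governed by the largest number of clusters that the penalty must be able to find.

**Remark 5.** Theorem 4 concerns the models returned by (1). It does not cover data-dependent weights or a second training stage. For example, averaging the data within the clusters found in Theorem 2 gives the oracle error. We also make no claim that the separation in Theorem 2 is optimal for finding the partition alone.

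*Proof of Theorem 4.* For (a), fix a partition into $K$ clusters of size $n$. Draw the targets independently from $\mathcal N(0,\tau^2I_d)$, and let $\tau\to\infty$. Then $\Delta\ge\Delta_0$ with probability tending to one. The posterior of $(\theta_1,\dots,\theta_K)$ is an isotropic Gaussian whose coordinate variance tends to $\sigma^2/n$.

If $\|\hat X-\Theta\|_F^2\le N\varepsilon^2$, the vector of cluster averages of $\hat X$ is within $\sqrt K\varepsilon$ of $(\theta_1,\dots,\theta_K)$. Among balls of a given radius, the centered one has the largest Gaussian measure. Hence

$$2/3\le\mathbb P\big(\chi^2_{Kd}\le nK\varepsilon^2/\sigma^2\big).$$

The median of $\chi^2_{Kd}$ exceeds $Kd/2$, which gives (a).

For (b), write $D(Y)=Y-\hat X(Y)$. The only property of $R$ that we use is that its proximal map is nonexpansive:

$$\|\hat X(Y)-\hat X(Y')\|_F\le\|Y-Y'\|_F.\tag{12}$$

Let $\mathbf e$ be the first coordinate vector of $\mathbb R^d$.

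*Step 1: accuracy on two clusters bounds all residuals.* We claim that, for every $Y$ and every $J\subset[N]$ with $n\le|J|\le N-n$,

$$\Big|\sum_{i\in J}D_{i1}(Y)\Big|\le\varepsilon\sqrt{N|J|}.\tag{13}$$

Let $V=\pm\mathbf 1_J\mathbf e^\top$. For $t\ge\Delta_0$, the matrix $tV$ is an admissible configuration with two clusters. Put $Y'=tV+\sigma\Xi'$. The events

$$\|\hat X(Y')-tV\|_F\le\sqrt N\varepsilon,\qquad\langle\Xi',V\rangle\le0,\qquad\|\Xi'\|_F^2\le10Nd$$

have probabilities at least $2/3$, $1/2$ and $9/10$, so they intersect. For each $t$, choose $\Xi'$ in the intersection. Then $D(Y')$ is bounded uniformly in $t$, and $\langle D(Y'),V\rangle\le\varepsilon\sqrt{N|J|}$.

By (12), $\langle D(Y')-D(Y),Y'-Y\rangle\ge0$. Dividing by $t$ and letting $t\to\infty$ gives $\langle D(Y),V\rangle\le\varepsilon\sqrt{N|J|}$. This proves (13).

*Step 2: clusters on a line.* Draw an ordered partition $\mathcal C=(C_1,\dots,C_K)$ into sets of size $n$ uniformly at random. Set $\theta_k=k\Delta\mathbf e$ with $\Delta\ge\Delta_0$, and define

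$$\rho_k=\frac1n\sum_{i\in C_k}D_{i1}(Y).$$

The set $[K]$ can be split into two nonempty subsets, on each of which the $\rho_k$ do not change sign. Applying (13) to the two corresponding unions of clusters gives $\sum_k|\rho_k|\le2K\varepsilon$.

Hence there are deterministic indices $k_1$ among the first $\lceil K/4\rceil$, and $k_2$ among the last $\lceil K/4\rceil$, such that

$$\mathbb E|\rho_{k_1}|\le8\varepsilon,\qquad\mathbb E|\rho_{k_2}|\le8\varepsilon,\qquad k_2-k_1\ge K/4.$$

*Step 3: exchanging extreme users.* For $k_1\le k<k_2$, let $i_k$ maximize $y_{i1}$ over $C_k$, and let $j_k$ minimize $y_{j1}$ over $C_{k+1}$. Since $n\ge2$, all these users are distinct almost surely. Exchange both the data and the cluster labels of $i_k$ and $j_k$, for every such $k$. Call the result $(\mathcal C',Y')$, and define $\rho'_k$ from it.

Applied to $(\mathcal C',Y')$, the same rule selects the same transpositions. So, on the event that a given permutation is selected, the map is a fixed relabeling that takes this event onto itself. The law of $(\mathcal C,Y)$ is invariant under relabeling. Therefore $(\mathcal C',Y')$ has the same law as $(\mathcal C,Y)$.

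Let $\bar\xi_k$ be the mean of the noise over $C_k$, and put

$$\zeta_k=(\xi_{i_k,1}-\bar\xi_{k,1})-(\xi_{j_k,1}-\bar\xi_{k+1,1}).$$

The mean of $\zeta_k$ is twice the expected maximum of $n$ independent standard Gaussians, which is at least $2\sqrt{\log n}$ for large $n$. The average $\bar\zeta$ over $k_1\le k<k_2$ is a $\sqrt2$-Lipschitz function of $\Xi$. Gaussian concentration gives $\mathbb P(\bar\zeta<\sqrt{\log n})\le n^{-1/4}\le1/12$ for $n\ge n_0$.

Both $\hat X(Y)$ and $\hat X(Y')$ recover their partitions with probability at least $1/3$. Each of the following fails with probability at most $1/12$, the last two by Markov's inequality:

$$\bar\zeta\ge\sqrt{\log n},\qquad\|\Xi\|_F^2\le12Nd,\qquad|\rho_{k_1}|+|\rho_{k_2}|+|\rho'_{k_1}|+|\rho'_{k_2}|\le384\varepsilon.$$

Fix an outcome on which all these properties hold.

*Step 4: the contractions add up.* Let $V$ have row $\mathbf e$ at each $j_k$, row $-\mathbf e$ at each $i_k$, and zero rows elsewhere. Then $Y-Y'=\Delta V+E$, with $\|E\|_F\le2\sigma\|\Xi\|_F$. By (12) and the concavity of the square root,

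$$\langle\hat X(Y)-\hat X(Y'),V\rangle\le\|V\|_F\|\Delta V+E\|_F\le\langle Y-Y',V\rangle+\frac{\|E\|_F^2}{2\Delta}.$$

Thus $\langle D(Y)-D(Y'),V\rangle\ge-24\sigma^2Nd/\Delta$.

Since $\hat X(Y)$ is constant on clusters, $D_{i1}(Y)=\rho_k+\sigma(\xi_{i1}-\bar\xi_{k,1})$ for $i\in C_k$. The analogous identity holds for $Y'$, with the roles of $i_k$ and $j_k$ reversed. The sums telescope:

$$\langle D(Y),V\rangle=\rho_{k_2}-\rho_{k_1}-\sigma\sum_k\zeta_k,\qquad-\langle D(Y'),V\rangle=\rho'_{k_2}-\rho'_{k_1}-\sigma\sum_k\zeta_k.$$

It follows that

$$384\varepsilon\ge\tfrac12\sigma K\sqrt{\log n}-24\sigma^2Nd/\Delta.$$

Letting $\Delta\to\infty$ proves (b). The error bound was used only in Step 1, and only for two clusters. ∎

## V. Algorithm for the proposed formulation

The discussion following (7), applied to the partition of $X$ into equal rows, gives

$$T(X)=\min_{v\in\mathbb R^N}\Big\{\sum_iv_i+N\,\mathbb E\max_i\big(\langle G,x_i\rangle-v_i\big)\Big\}.$$

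So (1) with penalty (3) is a stochastic convex program in $(X,v)$.

Suppose that a solution has rows of norm at most $r_0$. Each of its cells has Gaussian measure at least $1/N$, so (7) implies $|v_i-v_j|\le r_1:=2r_0\sqrt{2\log N}$. After a common shift, we may restrict to $|v_i|\le r_1$.

**Algorithm 1.** Start from $X=0$ and $v=0$, and repeat the following steps with step size $\eta$.

- (S1) Each user $i$ sends $\nabla f_i(x_i)$ to the server.
- (S2) The server computes $U\in\partial\Omega(X)$ and $S\in\partial\|X\|_*$. It draws $G\sim\gamma$ and finds an index $i^*$ maximizing $\langle G,x_i\rangle-v_i$.
- (S3) For every $i$, the server sets
$$x_i\leftarrow x_i-\eta\big(\nabla f_i(x_i)+\lambda U_i+\mu S_i+\beta N\mathbf 1_{\{i=i^*\}}G\big),\qquad v_i\leftarrow v_i-\eta\beta\big(1-N\mathbf 1_{\{i=i^*\}}\big).$$
- (S4) The server projects onto $\|x_i\|\le r_0$ and $|v_i|\le r_1$, and returns $x_i$ to user $i$.

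This is the projected stochastic subgradient method. After $t$ rounds with a suitable step size, the averaged iterate has expected suboptimality at most $D_0M_0/\sqrt t$ [28]. Here $D_0$ is the diameter of the domain and $M_0^2$ bounds the second moment of the stochastic subgradient. Both are polynomial in $N$, $d$, $r_0$, the weights, and a bound on the cost gradients over the domain. Each round takes polynomial time, and each user exchanges one $d$-dimensional vector in each direction.

Under Assumption 2, the objective is strongly convex in $X$, so the averaged iterate converges to $\hat X$ in mean square. If $\Delta\ge3\varepsilon$ in Theorem 2, any matrix whose rows are within $\varepsilon/5$ of those of $\hat X$ reveals the partition: join two users when their models are closer than $\varepsilon/2$.

## VI. Conclusion

We determined the statistical price of requiring a convex penalty to cluster users exactly. In Gaussian mean estimation with $K\le\sqrt N$, it is an additive term of order $\sigma^2K^2\log N$ over the oracle error, regardless of the dimension. An explicit penalty attains this rate, and no convex penalty improves its order. With enough users, the same penalty handles general smooth convex losses when each user has too few samples to learn a model alone. We do not know whether the dependence on $K$ and $L/\alpha$ in (11) is necessary.

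## Appendix A. Analysis for general convex losses

Under Assumption 3, the vector $h_i$ is no longer independent of $P$ and $\Sigma_k$. We show that these matrices barely depend on any single user. The first step is stability of the cells (7).

**Lemma 2.** *Let $w$ and $w'$ each consist of $M$ distinct points, and let $1/N\le\eta\le1/2$. Suppose that*

$$\|(w_k-w_l)-(w'_k-w'_l)\|\le\eta\|w_k-w_l\|\quad\text{for all }k\ne l.$$

*Let $A_k$ and $A'_k$ be their cells for the same masses $p_k\ge1/K$. Then the conditional means and covariances of $G$ satisfy*

$$\|b_k-b'_k\|+\|\Sigma_k-\Sigma'_k\|_{\rm op}\lesssim K^3\eta\log N.$$

*Proof.* First consider half-spaces $\{\langle g,a\rangle\ge c\}$ and $\{\langle g,a'\rangle\ge c\}$, where $\|a\|=1$ and $\|a-a'\|\le\eta$. Write $a'=(1+e)a+a^\perp$ with $a^\perp\perp a$. Given $W=\langle G,a^\perp\rangle$, the two thresholds for $\langle G,a\rangle$ are $c$ and $(c-W)/(1+e)$. The standard normal density satisfies $\varphi\le1/2$ and $|t|\varphi(t)\le1/4$. So the half-spaces differ in measure by at most

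$$\tfrac14|\log(1+e)|+\frac{\mathbb E|W|}{2(1+e)}\le2\eta.$$

Let $v$ and $v'$ be the offsets in (7) for $w$ and $w'$. Let $A''_k$ be the cells formed from the points $w'$ and the offsets $v$. By a union bound over pairs, the partitions $(A_k)$ and $(A''_k)$ agree outside a set of measure $K^2\eta$.

Order the clusters so that $v'_k-v_k$ is nondecreasing. Passing from $v$ to $v'$ can then only favor earlier indices, so $\bigcup_{k\le j}A''_k\subset\bigcup_{k\le j}A'_k$ up to null sets. The difference of these unions has measure

$$\sum_{k\le j}\big(p_k-\gamma(A''_k)\big)\le K^2\eta.$$

Taking consecutive values of $j$ gives $\gamma(A'_k\triangle A''_k)\le2K^2\eta$. Hence $\gamma(A_k\triangle A'_k)\le3K^2\eta$.

For any measurable set $E$, unit vector $a$ and $j\in\{1,2\}$, splitting at $|\langle G,a\rangle|=2\sqrt{\log N}$ gives

$$\mathbb E\big[\mathbf 1_E(G)|\langle G,a\rangle|^j\big]\lesssim(\gamma(E)+1/N)(\log N)^{j/2}.$$

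Apply this to $A_k\triangle A'_k$ and divide by $p_k$. The conditional means differ by $O(K^3\eta\sqrt{\log N})$, and the second moment matrices differ by $O(K^3\eta\log N)$ in operator norm. Both means have norm at most $\sqrt{2\log K}$, so the covariance bound follows. ∎

*Proof of Theorem 3.* Put $\bar d=d+\log N$. Let $\mathcal B_k$ be the ball of radius $\varepsilon$ around $\theta_k$. For $i\in C_k$, let $z_i(w)=\nabla f_i(w)-\nabla F_k(w)$, and let $Z_k(w)$ be the $n_k\times d$ matrix with these rows.

Implied constants in this proof may depend on $c_1$ and $c_2$, but not on $c_3$. By (11), each of $d$, $L/\alpha$ and $K\sqrt{\log N}$ is at most $n$, and $N$ is large when $c_3$ is.

*Step 1: uniform estimates.* We claim that, with probability at least $1-1/(2N)$, for all $k$ and $w,w'\in\mathcal B_k$,

$$\|Z_k(w)\|_{\rm op}\le8\sigma\sqrt{n_k},\tag{14}$$

$$\langle\nabla g_k(w)-\nabla g_k(w'),w-w'\rangle\ge\tfrac\alpha2\|w-w'\|^2-12L\varepsilon^2N^{-10}.\tag{15}$$

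Take an $\varepsilon N^{-10}$-net of $\mathcal B_k$ with at most $e^{12d\log N}$ points.

For fixed $w$ and unit vectors $a,a'$, the variable $a^\top Z_k(w)a'$ is $\sigma$-sub-Gaussian. A union bound over $1/4$-nets of the two unit spheres, of sizes $9^{n_k}$ and $9^d$, gives $\|Z_k(w)\|_{\rm op}\le7\sigma\sqrt{n_k}$, except with probability $e^{-n_k}$.

For fixed $w,w'$, the left side of (15) averages independent variables in $[0,L\|w-w'\|^2]$, each with mean at least $\alpha\|w-w'\|^2$. By Chernoff's bound, it is at least $\frac\alpha2\|w-w'\|^2$, except with probability $e^{-n\alpha/(8L)}$.

Condition (11) allows a union bound over all clusters, net points and pairs of net points. Each $z_i$ is $2L$-Lipschitz and $2L\varepsilon N^{-10}\le\sigma$, so (14) follows. The left side of (15) minus $\frac\alpha2\|w-w'\|^2$ is $6L\varepsilon$-Lipschitz in each argument, so (15) follows. From now on, assume both estimates.

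*Step 2: localization.* By (14), $\|\nabla g_k-\nabla F_k\|\le8\sigma$ on $\mathcal B_k$. On the boundary of this ball, the outward radial derivative of $g_k$ is therefore at least $\alpha\varepsilon-8\sigma$. This exceeds $B$ when $c_2$ is large. By convexity, $\|\nabla g_k\|>B$ everywhere outside the ball.

By (9), every solution $w$ of (6) thus has $w_k\in\mathcal B_k$. In particular, $\|w_k-w_l\|\ge\varepsilon$ for $k\ne l$. It remains to verify (10) for one such solution, which we now fix.

The matrix $H$ is obtained by stacking the $Z_k(w_k)$ and centering within clusters. Hence $\|H\|_{\rm op}\le8\sigma\sqrt N\le\mu$.

*Step 3: leaving out one user.* Fix $i\in C_k$. Replace $f_i$ by $F_k$ in (6), and let $w'$ be the minimum-norm solution of the new problem. Primes denote quantities associated with this problem, all of which are independent of $f_i$. The replacement sets one row of $Z_k$ to zero, which preserves (14). So Step 2 also applies to $w'$.

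Put $z=z_i(w'_k)$ and $t=\log(6N^2)$. Condition on the costs other than $f_i$, on the event that $w'_l\in\mathcal B_l$ for all $l$. By (5) and Lemma 1(a), except with probability $3e^{-t}$,

$$\begin{aligned}\|z\|&\le\sigma(\sqrt d+\sqrt{2t}),\\ \|P'z\|&\le\sigma(\sqrt K+\sqrt{2t}),\\ \|(I-\Sigma'_k)P'z\|&\le\sigma(2\sqrt{\log K}+\sqrt{2t}).\end{aligned}\tag{16}$$

Over all users, these exceptions have total probability at most $1/(2N)$. Assume that none occurs.

Let $\delta=\max_l\|w_l-w'_l\|$. The subdifferential of $w\mapsto R(X(w))$ is monotone, so the two optimality conditions imply

$$\sum_ln_l\langle\nabla g_l(w_l)-\nabla g'_l(w'_l),w_l-w'_l\rangle\le0.$$

We have $n_k\nabla g'_k=n_k\nabla g_k-z_i$, and $g'_l=g_l$ for $l\ne k$. Hence (15) gives

$$\tfrac12\alpha n\delta^2\le\|z\|\delta+12L\varepsilon^2N^{-9}.$$

Using $L/\alpha\le n$ and (16), we obtain

$$\delta\le\frac{2\|z\|}{\alpha n}+5\varepsilon N^{-9/2}\lesssim\frac{\sigma\sqrt{\bar d}}{\alpha n}.$$

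*Step 4: stability of the certificate.* Since $\|w_l-w_{l'}\|\ge\varepsilon$ for $l\ne l'$, Lemma 2 applies with $\eta$ equal to a constant multiple of $\sqrt{\bar d}/(N\sqrt{\log N})$. For every $l$, we get

$$\|b_l-b'_l\|+\|\Sigma_l-\Sigma'_l\|_{\rm op}\lesssim\frac{K^2\sqrt{\bar d\log N}}n,\qquad\|u_l-u'_l\|\le2N\eta.$$

Subtracting the two instances of (8) yields

$$\mu\|s_l-s'_l\|\le L\delta+\frac{\|z\|}n+2\lambda N\eta+\beta\|b_l-b'_l\|\lesssim\frac{\sigma(L/\alpha+K^3\log N)\sqrt{\bar d}}n.$$

Both $S$ and $S'$ have operator norm at most one, and $\mu\ge\sigma\sqrt N$. Therefore

$$\|P-P'\|_{\rm op}\le2\sqrt N\max_l\|s_l-s'_l\|\lesssim\frac{(L/\alpha+K^3\log N)\sqrt{\bar d}}n.$$

By (11) and (16), a sufficiently large $c_3$ ensures that

$$2L\delta\le\sigma,\qquad\|P-P'\|_{\rm op}\|z\|\le\sigma,\qquad\|\Sigma_k-\Sigma'_k\|_{\rm op}\|P'z\|\le\sigma.$$

Now $h_i=z_i(w_k)-(\nabla g_k-\nabla F_k)(w_k)$, so $\|h_i-z\|\le9\sigma$. It follows that

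$$\|Ph_i-P'z\|\le10\sigma,\qquad\|(I-\Sigma_k)Ph_i-(I-\Sigma'_k)P'z\|\le11\sigma.$$

The constants here and in (16) do not depend on $c_1$. Hence the remaining conditions in (10) hold when $c_1$ is large enough. Theorem 1 and Step 2 complete the proof. ∎

## Appendix B. The special case of the sum of norms

The following result shows that the dependence on the dimension in the recovery condition of [1] is inherent to the penalty. Together with Corollary 1, it gives the third row of the table in Section I.

**Theorem 5.** *Let Assumption 2 hold, with $N=Kn$ for an integer $n\ge2$. If $\lambda\Omega$ is $\varepsilon$-accurate, then $\varepsilon\ge\sigma K\sqrt d/21$.*

*Proof.* Consider $K$ clusters of size $n$, with sufficiently separated targets. When the partition is recovered, subtracting the cluster average from the optimality condition of a user $i\in C_k$ gives

$$y_i-\bar y_k=\lambda\sum_{j\in C_k\setminus\{i\}}r_{ij}.$$

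Hence $\|y_i-\bar y_k\|\le\lambda n$ with probability at least $2/3$. The squared norm has law $\sigma^2(1-1/n)\chi^2_d$, whose median is at least $\sigma^2d/5$. Thus $\lambda n\ge\sigma\sqrt{d/5}$.

Next consider two sufficiently separated clusters, of sizes $n_1=\lfloor N/2\rfloor$ and $n_2=\lceil N/2\rceil$. Let $\bar Y$ have the cluster means of the data as its rows. When the partition is recovered, the two fitted models lie at distances $\lambda n_2$ and $\lambda n_1$ from their cluster means. Therefore

$$\|\hat X-\bar Y\|_F=\lambda\sqrt{Nn_1n_2}\ge\lambda N^{3/2}/3.$$

By Markov's inequality, $\|\bar Y-\Theta\|_F\le2\sigma\sqrt d$ with probability at least $1/2$. This event intersects the event in the definition of $\varepsilon$-accuracy, so

$$\varepsilon\ge\frac{\lambda N}3-2\sigma\sqrt{\frac dN}\ge\frac{\sigma K\sqrt d}7-2\sigma\sqrt{\frac dN}.$$

Theorem 4(a) and $K\ge2$ give $\varepsilon\ge\sigma\sqrt{d/N}$. Hence $3\varepsilon\ge\sigma K\sqrt d/7$. ∎
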